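# A HYBRID PROXIMAL POINT ALGORITHM FOR EQUILIBRIUM PROBLEMS: A DIRECT PROOF OF TWO OF THE THREE CASES OF A THEOREM OF TANG AND WANG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Wang state that the inexact hybrid proximal point algorithm of Mashreghi and Nasri converges strongly, without weak continuity, for solvable undermonotone equilibrium problems in reflexive Banach spaces. The bifunction is assumed to be pseudomonotone or to satisfy one of two variants of proper quasimonotonicity. Their proof contains an invalid step. We give a short, self-contained proof for both variants of proper quasimonotonicity, with no added hypothesis. In the pseudomonotone case we prove strong convergence only under an extra condition, for example that the cutting half-spaces are enlarged by positive tolerances tending to zero. The unrestricted pseudomonotone case is left open.

*Key words and phrases:* Proximal point algorithm, Equilibrium problem, Bregman distance, Generalized monotonicity, Strong convergence.

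## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real reflexive Banach space $\mathbb B$, and $f:K\times K\to\mathbb R$ has the following properties.

P1: $f$ vanishes on the diagonal.

P2: Each $f(x,\cdot)$ is convex and lower semicontinuous.

P3: Each $f(\cdot,y)$ is upper semicontinuous in the norm topology.

The equilibrium problem EP$(f,K)$ asks for a point of
$$S=\{x\in K: f(x,y)\ge0\ \text{ for all } y\in K\}.$$

Iusem and Nasri [9] studied inexact proximal methods for this problem. Mashreghi and Nasri [10] obtained strong convergence by projecting the initial point onto the intersection of $K$ with two half-spaces, a device that goes back to Haugazeau (see [2, 7, 11]). For nonmonotone $f$, these results assume that $f(\cdot,y)$ is *weakly* upper semicontinuous. The main theorem of Tang and Wang [12, Theorem 4.4] removes that assumption when $f$ is undermonotone and satisfies one of three conditions, called A3, A4' and A4\* (see Section 2).

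The proof in [12] has a gap. At its formulas (4.9) and (4.13), a sequence with a nonnegative limit is taken to be eventually nonnegative. Under A3 or A4' this cannot be mended locally, because the facts used there do not force weak cluster points to be solutions (Example 4.1).

We therefore reverse the order of the argument. We first prove that the iterates converge in norm, after which P3 identifies the limit. Bauschke, Chen and Wang [1] proceed in this order for a method that retains all previous half-spaces, where nestedness gives the Cauchy property. Here only two half-spaces are kept, and we replace nestedness by the monotonicity of a ratio of affine functions.

Our results are as follows.

(i) Under A4' or A4\*, we prove all of [12, Theorem 4.4] with no added hypothesis. The only external tool, beyond basic convex analysis, is Fan's intersection lemma.

(ii) Under A3, we prove its first assertion with no added hypothesis. We prove the other two if the cuts have positive tolerances tending to zero, or if $f$ has a cutting plane property, or if $f(\cdot,y)$ is weakly upper semicontinuous.

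(iii) **We do not prove the theorem at full strength under A3.** For the unmodified algorithm one degenerate type of run remains, which we can neither exclude nor exhibit. It is described in Remark 4.1.

## 2. Preliminaries

Let $g:\mathbb B\to\mathbb R$ be strictly convex, lower semicontinuous and Gâteaux differentiable. Put
$$D(y,x)=g(y)-g(x)-\langle g'(x),y-x\rangle,\qquad \nu(x,t)=\inf\{D(y,x):\|y-x\|=t\}.$$
Expanding the definition gives
$$D(y,x)=D(y,w)+D(w,x)+\langle g'(w)-g'(x),y-w\rangle. \tag{2.1}$$
Of the hypotheses H1–H5 imposed on $g$ in [12], our proofs use two.

H2: $\inf_{x\in C}\nu(x,t)>0$ for every bounded set $C$ and every $t>0$.

H3: On every bounded set, $g'$ is uniformly continuous.

By H3, $g'$ is bounded on balls, so $g$ is Lipschitz on bounded sets. Convexity of $D(\cdot,x)$ gives
$$D(y,x)\ge \nu(x,1)\|y-x\|\qquad\text{if }\|y-x\|\ge1. \tag{2.2}$$
The next fact is a form of a result in [6].

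**Proposition 2.1.** *Assume H2. For each bounded set $C$ and each $t>0$ there is $c>0$ such that $D(y,x)\ge c$ whenever $\|y-x\|\ge t$ and at least one of $x,y$ lies in $C$.*

*Proof.* For $w\in[x,y]$, (2.1) and the monotonicity of $g'$ give $D(y,x)\ge D(y,w)+D(w,x)$. Choose $w$ at distance $t$ from the endpoint lying in $C$, and apply H2. ∎

**Definition 2.1.** We keep the labels of [12]. Below, $x,y,y_1,\dots,y_n$ range over $K$, and $\bar y=\sum_i\lambda_iy_i$ is an arbitrary convex combination.

A2 (undermonotonicity): For some fixed $\theta>0$, $f(x,y)+f(y,x)\le\theta\langle g'(x)-g'(y),x-y\rangle$.

A3 (pseudomonotonicity): $f(x,y)\ge0$ implies $f(y,x)\le0$.

A4 (proper quasimonotonicity): $\min_i f(y_i,\bar y)\le0$.

A4': A4 holds, and it is strict when $n\ge2$, the $y_i$ are distinct and all $\lambda_i>0$.

A4\*: $\sum_i\lambda_if(y_i,\bar y)\le0$.

We use Fan's lemma [5] in the following form. Let $Q$ be a nonempty convex set in a Hausdorff topological vector space, and let $G(y)$, $y\in Q$, be compact sets. If the convex hull of each finite set $\{y_1,\dots,y_n\}\subset Q$ is covered by $\bigcup_iG(y_i)$, then $\bigcap_{y\in Q}G(y)\ne\emptyset$.

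The arguments in the next proposition are standard (compare [3, 8]).

**Proposition 2.2.** *Assume P1, P2 and one of A3, A4', A4\*.*

(a) *If $x,y\in K$ and $f(x,\cdot)\ge0$ on $[x,y]$, then $f(y,x)\le0$.*

(b) *Every nonempty bounded closed convex set $Q\subset K$ contains a point $p$ with $f(y,p)\le0$ for all $y\in Q$.*

*Proof.* (a) This is immediate under A3, and also when $x=y$. Otherwise A4' or A4\*, applied to the pair $x,y$, gives $f(y,(1-s)x+sy)\le0$ for $0<s<1$. Let $s\to0$ and use P2.

(b) Both A4' and A4\* imply A4. So does A3: the inequality $0=f(\bar y,\bar y)\le\sum_i\lambda_if(\bar y,y_i)$ yields an index $i$ with $f(\bar y,y_i)\ge0$, and then $f(y_i,\bar y)\le0$. Now apply Fan's lemma to the weakly compact sets $G(y)=\{x\in Q:f(y,x)\le0\}$. ∎

By (a),
$$S\subset S^d:=\{x\in K:f(y,x)\le0\ \text{ for all } y\in K\}.$$

## 3. Algorithm

From now on we make the following **standing assumptions**:

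- $f$ satisfies P1–P3, A2 and one of A3, A4', A4\*;
- $g$ satisfies H2 and H3;
- $S\ne\emptyset$;
- $\theta<\gamma_j\le\bar\gamma$ and $0\le\sigma\le1$ (the bound on $\sigma$ is the one in [12, (3.9)]).

We also fix tolerances $\varepsilon_j\ge0$ with $\varepsilon_j\to0$. **The algorithm of [10, 12] is the case $\varepsilon_j\equiv0$.**

**Algorithm 3.1.** Start from $x^0\in K$. Given $x^j$, find $\tilde x^j\in K$ and $e^j\in\mathbb B^*$ such that, with $v^j=\gamma_j[g'(x^j)-g'(\tilde x^j)]+e^j$,
$$f(\tilde x^j,y)\ge\langle v^j,y-\tilde x^j\rangle\qquad\text{for all } y\in K, \tag{3.1}$$
$$\|e^j\|\le\begin{cases}\sigma\gamma_jD(\tilde x^j,x^j)&\text{if }\|\tilde x^j-x^j\|<1,\\ \sigma\gamma_j\nu(x^j,1)&\text{otherwise.}\end{cases} \tag{3.2}$$
Stop if $v^j=0$ or $\tilde x^j=x^j$. Otherwise set
$$H_j=\{y:\langle v^j,y-\tilde x^j\rangle\le\varepsilon_j\},\qquad W_j=\{y:\langle g'(x^j)-g'(x^0),y-x^j\rangle\ge0\},$$
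and let $x^{j+1}$ minimize $D(\cdot,x^0)$ over $K\cap H_j\cap W_j$.

Solvability of the subproblem under H1–H5 is the subject of [9]. As in [12], our theorems concern a given run. If the algorithm stops, then $v^j=0$ in either case by (3.2), and so $\tilde x^j\in S$ by (3.1). We therefore consider infinite runs only.

Write $\phi=D(\cdot,x^0)$. This function is continuous, strictly convex and, by (2.2), coercive. By (2.1), $W_j=\{\ell_j\ge0\}$ for the affine function
$$\ell_j(y):=\langle g'(x^j)-g'(x^0),y-x^j\rangle=\phi(y)-\phi(x^j)-D(y,x^j). \tag{3.3}$$
From (2.2) and (3.2) we also have
$$\|e^j\|\,\|\tilde x^j-x^j\|\le\gamma_jD(\tilde x^j,x^j). \tag{3.4}$$

**Proposition 3.1.** *For every $j$:*

(a) *$K\cap H_j\cap W_j\subset W_{j+1}$.*

(b) *$S\subset S^d\subset K\cap H_j\cap W_j$.*

(c) *If $y\in K$ and $f(y,\tilde x^j)>0$, then $\langle v^j,y-\tilde x^j\rangle<0$.*

*Proof.* Item (a) is the first order optimality condition for $x^{j+1}$. By (3.1), $S^d\subset H_j$. Since $W_0=\mathbb B$, item (b) follows by induction, which also shows that each $x^{j+1}$ exists. If $\langle v^j,y-\tilde x^j\rangle\ge0$, then $f(\tilde x^j,\cdot)\ge0$ on $[\tilde x^j,y]$ by (3.1). Proposition 2.2(a) then gives $f(y,\tilde x^j)\le0$, which proves (c). ∎

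## 4. Convergence Analysis

We begin with estimates of the kind found in [7, 10].

**Theorem 4.1.** *Under the standing assumptions:*

(a) *$\{x^j\}$ is bounded, and $\{\phi(x^j)\}$ is nondecreasing with a finite limit $r$.*

(b) *$\tilde x^j-x^j\to0$ and $v^j\to0$. Hence $\phi(\tilde x^j)\to r$, and $\liminf_jf(\tilde x^j,y)\ge0$ for all $y\in K$.*

(c) *If $\{x^j\}$ has a strong cluster point, then $\phi$ has a unique minimizer $\hat x$ on $S$, $r=\phi(\hat x)$, and $x^j\to\hat x$.*

*Proof.* (a) The point $x^{j+1}$ and every $x^*\in S$ lie in $W_j$. So (3.3) gives
$$D(x^{j+1},x^j)\le\phi(x^{j+1})-\phi(x^j),\qquad D(x^*,x^j)\le\phi(x^*)-\phi(x^j). \tag{4.1}$$
This proves (a). It also gives $D(x^{j+1},x^j)\to0$, so $x^{j+1}-x^j\to0$ by Proposition 2.1.

(b) Since $D$ is bounded on bounded sets, (3.2) gives $\|e^j\|\le M_0\gamma_j$ for some constant $M_0$. By (2.1), $x^{j+1}\in H_j$ and (3.4),
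$$\begin{aligned}D(x^{j+1},\tilde x^j)&=D(x^{j+1},x^j)-D(\tilde x^j,x^j)+\gamma_j^{-1}\langle v^j-e^j,x^{j+1}-\tilde x^j\rangle\\&\le D(x^{j+1},x^j)+M_0\|x^{j+1}-x^j\|+\varepsilon_j/\theta\ \longrightarrow\ 0 .\end{aligned}$$
Proposition 2.1 yields $\tilde x^j-x^j\to0$. Then $e^j\to0$ by (3.2), and $v^j\to0$ by H3. The remaining claims follow from the Lipschitz continuity of $\phi$ on bounded sets and from (3.1).

(c) By (b) and P3, a strong cluster point lies in $S$, and $\phi$ takes the value $r$ there. By (4.1), $\phi\ge r$ on $S$, so $\min_S\phi=r$. If $\hat x$ is any minimizer, (4.1) gives $D(\hat x,x^j)\to0$. Thus $x^j\to\hat x$, which also proves uniqueness. ∎

The next theorem is the core of the paper. It shows that convergence can fail only if the cuts pass exactly through the solutions.

**Theorem 4.2.** *Under the standing assumptions, suppose that $\{x^j\}$ does not converge strongly.*

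(a) *There is $\eta>0$ such that*
$$\liminf_{j\to\infty}\ell_j(y)\le\phi(y)-r-2\eta\qquad\text{for all } y\in\mathbb B. \tag{4.2}$$
*In particular, $\phi\ge r+2\eta$ on $S^d$.*

(b) *For all $x^*\in S$ and all large $j$ with $x^{j+1}\ne x^j$, we have $\langle v^j,x^*-\tilde x^j\rangle=\varepsilon_j$.*

*Proof.* (a) The sequence is not Cauchy. So there is $d>0$ such that every $y$ satisfies $\|y-x^j\|\ge d$ for infinitely many $j$. For those $j$, Proposition 2.1 gives $D(y,x^j)\ge2\eta$, with $\eta>0$ independent of $y$. Now (4.2) follows from (3.3), and the last claim from Proposition 3.1(b).

(b) Let $Q=\{y\in K:\phi(y)\le r+\eta\}$. It is nonempty, bounded, closed and convex, and it does not meet $S$.

**Step 1.** *There are $a\in K$, $t\in(0,1)$ and $N$ such that $\phi(a)<r+2\eta$ and, for all $j,m\ge N$,*
$$\tilde x^m\in Q,\qquad a\in H_j,\qquad w^m:=(1-t)a+t\tilde x^m\in H_j .$$

Take $p\in Q$ as in Proposition 2.2(b). Since $p\notin S$, there are $q\in K$ and $\delta>0$ with $f(p,q)<-\delta$. As $\phi(\tilde x^j)\to r$, we can fix $\lambda\in(0,1)$ and $N$ such that $\tilde x^j$ and $(1-\lambda)\tilde x^j+\lambda q$ lie in $Q$ for all $j\ge N$. By A2 and (3.1), there is a constant $M$ such that, for $y\in Q$ and $m\ge N$,
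$$f(y,\tilde x^m)\le\theta\langle g'(y)-g'(\tilde x^m),y-\tilde x^m\rangle-\langle v^m,y-\tilde x^m\rangle\le M .$$

For $\tau\in(0,\frac12)$ and $j,m\ge N$, consider
$$y=(1-\tau-\tau^2)p+\tau\big[(1-\lambda)\tilde x^j+\lambda q\big]+\tau^2\tilde x^m\in Q .$$
It can be written as $y=\kappa w^m+(1-\kappa)\tilde x^j$, where
$$\kappa=1-\tau(1-\lambda),\qquad t=\frac{\tau^2}{\kappa},\qquad a=\frac{(1-\tau-\tau^2)p+\tau\lambda q}{\kappa-\tau^2}\in K .$$
As $\tau\to0$, both $a$ and $y$ tend to $p$, uniformly in $j$ and $m$. Using P3, we can therefore fix $\tau$, independent of $j$ and $m$, such that
$$\phi(a)<r+2\eta,\qquad f(y,q)\le-\delta,\qquad \tau M<\lambda\delta .$$

By P1, P2 and $f(y,p)\le0$,
$$0=f(y,y)\le\tau(1-\lambda)f(y,\tilde x^j)-\tau\lambda\delta+\tau^2M .$$
Hence $f(y,\tilde x^j)>0$. Since $y-\tilde x^j=\kappa(w^m-\tilde x^j)$, Proposition 3.1(c) gives $\langle v^j,w^m-\tilde x^j\rangle<0$. The choice $m=j$ gives $\langle v^j,a-\tilde x^j\rangle<0$. This completes Step 1.

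**Step 2.** *If $x^*\in S$, then $\ell_j(x^*)=0$ for all $j\ge N$.*

Let $y$ be $a$ or one of the points $w^m$, $m\ge N$. Then $\ell_j(y)<0$ for all $j\ge N$. Indeed, otherwise Step 1 and Proposition 3.1(a) would keep $y$ in all later sets $W_k$. That would contradict (4.2), because $\phi(y)<r+2\eta$.

We know that $\ell_j(x^*)\ge0$ for all $j$. Suppose that $\ell_n(x^*)>0$ for some $n\ge N$. Whenever $j\ge N$ and $\ell_j(x^*)>0$, the point
$$\frac{\ell_j(x^*)\,y-\ell_j(y)\,x^*}{\ell_j(x^*)-\ell_j(y)}$$
of the segment $[x^*,y]$ is a zero of $\ell_j$ and lies in $K\cap H_j$. It therefore lies in $W_{j+1}$, that is,
$$\ell_j(x^*)\,\ell_{j+1}(y)\ge\ell_j(y)\,\ell_{j+1}(x^*).$$
The left side is negative, so $\ell_{j+1}(x^*)>0$. Thus the affine functions $\rho_j=\ell_j/\ell_j(x^*)$ are defined for all $j\ge n$, and **$\rho_j(y)$ is negative and nondecreasing in $j$**.

Let $\rho=\lim_j\rho_j(a)$. For $j\ge m\ge n$, expanding $\rho_j(w^m)\ge\rho_m(w^m)$ gives
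$$\rho_j(\tilde x^m)\ge-\beta_m,\qquad\text{where }\ \beta_m=|\rho_m(\tilde x^m)|+\frac{\rho-\rho_m(a)}{t}\ge0 .$$
By (3.3), $0<\ell_j(x^*)\le\phi(x^*)$, so $\ell_j(\tilde x^m)\ge-\beta_m\phi(x^*)$. Applying (4.2) to $\tilde x^m\in Q$, we obtain
$$\beta_m\,\phi(x^*)\ge\eta\qquad\text{for all } m\ge n. \tag{4.3}$$

On the other hand,
$$|\rho_m(\tilde x^m)|=|\rho_m(a)|\,\frac{|\ell_m(\tilde x^m)|}{|\ell_m(a)|}\le|\rho_n(a)|\,\frac{|\ell_m(\tilde x^m)|}{|\ell_m(a)|}.$$
Here $\ell_m(\tilde x^m)\to0$ because $\tilde x^m-x^m\to0$, while $\limsup_m|\ell_m(a)|>0$ by (4.2). Hence $\liminf_m\beta_m=0$, contradicting (4.3).

**Step 3.** Let $x^*\in S$, $j\ge N$ and $x^{j+1}\neq x^j$. Suppose that $\langle v^j,x^*-\tilde x^j\rangle<\varepsilon_j$. For small $s>0$, the point $(1-s)x^*+sx^j$ then lies in $K\cap H_j\cap W_j\subset W_{j+1}$. But by Step 2 and (3.3), the value of $\ell_{j+1}$ at this point is
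$$s\,\ell_{j+1}(x^j)=s\big[\phi(x^j)-\phi(x^{j+1})-D(x^j,x^{j+1})\big]<0 .$$
This is a contradiction. Since $x^*\in H_j$, item (b) follows. ∎

We can now prove the main result. With $\varepsilon_j\equiv0$, its cases C1 and C2 are the cases A4' and A4\* of [12, Theorem 4.4].

**Theorem 4.3.** *Under the standing assumptions:*

(a) *$\{\tilde x^j\}$ is asymptotically solving, that is, $\liminf_jf(\tilde x^j,y)\ge0$ for all $y\in K$.*

*Assume further that one of the following holds.*

C1: *$f$ satisfies A4'.*

C2: *$f$ satisfies A4\*.*

C3: *$f$ satisfies A3, and $\varepsilon_j>0$ for all $j$.*

C4: *$f$ satisfies A3, and some $x^*\in S$ has $f(x,x^*)<0$ for all $x\in K\setminus S$.*

C5: *$f$ satisfies A3, and each $f(\cdot,y)$ is weakly upper semicontinuous.*

*Then:*

(b) *Every weak cluster point of $\{x^j\}$ belongs to $S$.*

(c) *$D(x^j,x^0)\to\inf_{z\in S}D(z,x^0)$, and $\{x^j\}$ converges strongly to the unique minimizer of $D(\cdot,x^0)$ on $S$.*

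*Proof.* Item (a) is part of Theorem 4.1(b), and (c) implies (b). By Theorem 4.1(c), it suffices to show that $\{x^j\}$ converges strongly. Suppose that it does not.

*The cases C1, C3 and C4.* Fix $x^*\in S$, chosen as in C4 in that case. By Theorems 4.1(b) and 4.2(a), $\tilde x^j\notin S$ for large $j$. Moreover, $x^{j+1}\ne x^j$ for infinitely many $j$. For a large such $j$, Theorem 4.2(b), (3.1) and $S\subset S^d$ give
$$0\le\varepsilon_j=\langle v^j,x^*-\tilde x^j\rangle\le f(\tilde x^j,x^*)\le0. \tag{4.4}$$
All terms vanish, which contradicts C3 and C4. At the midpoint $w$ of the distinct points $x^*$ and $\tilde x^j$, we have $f(x^*,w)\ge0$ and $f(\tilde x^j,w)\ge\langle v^j,w-\tilde x^j\rangle=0$. This contradicts C1.

*The cases C2 and C5.* Let $\bar x\in K$ be the weak limit of a subsequence of $\{\tilde x^j\}$. Then $\phi(\bar x)\le r$, so $\bar x\notin S^d$ by Theorem 4.2(a). Under C5, item (a) gives $\bar x\in S\subset S^d$, a contradiction.

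Under C2, take $y\in K$ and $y_s=(1-s)\tilde x^j+sy$ with $0<s<1$. By A4\* and (3.1),
$$sf(y,y_s)\le-(1-s)f(\tilde x^j,y_s)\le s(1-s)\langle v^j,\tilde x^j-y\rangle .$$
Dividing by $s$ and letting $s\to0$ gives $f(y,\tilde x^j)\le\langle v^j,\tilde x^j-y\rangle$, and the right side tends to $0$. Since $f(y,\cdot)$ is weakly lower semicontinuous, $f(y,\bar x)\le0$. Thus $\bar x\in S^d$, again a contradiction. ∎

**Remark 4.1.** The part of [12, Theorem 4.4] that we do not prove consists of (b) and (c) under A3 with $\varepsilon_j\equiv0$, when C1, C2, C4 and C5 all fail. In that setting, (3.4) gives
$$\langle v^j,x^j-\tilde x^j\rangle\ge\gamma_jD(x^j,\tilde x^j)>0,$$
so $x^{j+1}\ne x^j$ for every $j$. A run violating (b) or (c) must therefore have both of the following properties:

- It has no strong cluster point. In particular, $\mathbb B$ is infinite dimensional.
- For all large $j$, we have $\tilde x^j\notin S$, and every $x^*\in S$ lies on the boundary of $H_j$ and satisfies $f(\tilde x^j,x^*)=0$.

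We do not know whether such a run exists. By C3, positive tolerances rule it out, however fast they tend to zero.

**Remark 4.2.** Compared with [12], we need neither the equality $S=S^d$, nor the convexity of $S$, nor any estimate imported from [9, 10]. The case A4\*, which contains every monotone bifunction, does not use Theorem 4.2(b). Step 1 plays the role of the interior point in the classical fact that, in Hilbert space, a sequence Fejér monotone with respect to a set with nonempty interior converges strongly. We have not found the ratio argument of Step 2 in the literature.

The following example shows why the argument of [12] had to be replaced. A related failure of demiclosedness appears in [1, Example 3.2].

**Example 4.1.** Let $K$ be the closed unit ball of $\ell_2$, with standard basis $\{u_n\}$, and let $g=\frac12\|\cdot\|^2$. Define
$$\psi(x)=\inf_{n\ge1}\Big(\|x-u_n\|+\frac1n\Big),\qquad F(x)=\psi(x)(x-u_1),\qquad f(x,y)=\langle F(x),y-x\rangle .$$
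The function $\psi$ is Lipschitz, and it is positive because $\{u_n\}$ has no strong cluster point. So $F$ is Lipschitz on $K$, and P1–P3 and A2 hold. Conditions A3 and A4' depend only on the sign of $f$. They hold here because they hold for the strongly monotone map $x\mapsto x-u_1$. Taking $y=u_1$ shows that $S=\{u_1\}$.

The bounded sequence $\tilde x^n=u_n$ satisfies (3.1) with $v^n=F(u_n)\to0$, yet it converges weakly to $0\notin S$. Also, $f(u_n,u_1)=-2\psi(u_n)$ for $n\ge2$, which tends to $0$ through negative values.

This sequence is not claimed to be a run of Algorithm 3.1. It refutes the inference made in [12], not the statement of the theorem.

## 5. Application to Variational Inequality

For $F:K\to\mathbb B^*$ and $f(x,y)=\langle F(x),y-x\rangle$, the set $S$ consists of the solutions of the variational inequality for $F$ on $K$. Following [4], call $F$ *pseudomonotone$_*$* if $f$ satisfies A3 and $f(x,y)=f(y,x)=0$ implies that $F(x)$ is a positive multiple of $F(y)$.

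**Theorem 5.1.** *Let $F$ be continuous, let $f$ satisfy A2, and let $S\neq\emptyset$. Take $g$ and the parameters as in Section 3. Suppose that one of the following holds:*

(i) *$f$ satisfies A4' or A4\*;*

(ii) *$F$ is pseudomonotone$_*$;*

(iii) *$f$ satisfies A3, and all $\varepsilon_j$ are positive.*

*Then every infinite run of Algorithm 3.1 satisfies conclusions (a)–(c) of Theorem 4.3.*

*Proof.* Continuity of $F$ gives P1–P3, so we need only check that (ii) implies C4. Let $x^*\in S$ and $x\in K$ satisfy $f(x,x^*)\ge0$. Since $f(x^*,x)\ge0$, A3 gives $f(x,x^*)=f(x^*,x)=0$. Hence $F(x)=kF(x^*)$ for some $k>0$. It follows that $f(x,y)=kf(x^*,y)\ge0$ for all $y\in K$, so $x\in S$. ∎

**Remark 5.1.** Theorem 5.1 recovers the cases A4' and A4\* of [12, Theorem 5.1]. For a general pseudomonotone $F$ with $\varepsilon_j\equiv0$, the limitation in Remark 4.1 remains.
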